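# Which Bayes Rules Have Short Associative Classifiers? A Quasi-Polynomial Equivalence with Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative classifier is a decision list in which each rule predicts the majority class of its whole body. We study rules made of interval conditions, and count uncovered points as errors. Let $f$ be a binary function on a product space. Suppose that under every distribution labeled by $f$, some such list of $s$ rules beats chance by a fixed margin. We prove that $f$ is then exactly a decision tree of rank $O(\log^3 s)$ with $2^{O(\log^4 s)}$ leaves, in any dimension. For monotone $f$ the rank is $O(\log^2 s)$, which is optimal. As a consequence, a bounded-error randomized decision tree with $s$ leaves for a total function of $d$ bits can be made deterministic with $(d+1)^{O(\log^3 s)}$ leaves. The best earlier bound known to us has $\log^4 s$ in the exponent.

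## 1 Introduction

Let $D_n=\{(X_i,Y_i)\}_{i=1}^n$ be an i.i.d. sample with labels in $\{0,1\}$. Associative Classification (AC) mines rules of the form "if $X\in A$ then $Y=b$" from $D_n$ and arranges them in a decision list [Rivest, 1987]. The head $b$ of a rule can be fixed in two ways.

- **Cell vote.** Take the majority among the points of $A$ that no earlier rule captures. This gives an ordinary decision list.
- **Whole-body vote.** Take the majority among all points of $A$. This is what AC does, and it makes each rule a valid statement about the data when read alone.

The manuscript [Anonymous] draws this distinction. It studies consistency in a model with a shrinking grid, where a condition on the mined rules forces the two votes to agree. But AC is valued for producing short lists. We ask which Bayes rules a short list with whole-body votes can reach.

For interval conditions on a product space, in the worst case over distributions, the answer is the small decision trees, up to a quasi-polynomial change of size.

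1. If lists of $s$ rules without a default have error bounded away from $1/2$ under every distribution labeled by $f$, then $f$ is exactly a tree with $2^{O(\log^4 s)}$ leaves. Conversely, $M$ rules suffice for consistency when the Bayes rule is a tree with $M$ leaves (Theorem 4.1).
2. In the same setting, and for a fixed target error, ordering the rules saves at most a polynomial factor in their number (Corollary 4.3).
3. A default rule escapes this theorem, but one extra attribute that swaps the labels removes its benefit (Theorem 5.1). Even with a default, whole-body votes can need exponentially more rules than cell votes (Proposition 5.2).

## 2 A generic AC procedure

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where each $\mathcal X_i$ is a nonempty subset of $\mathbb R$. A *box* is a product $A=A_1\times\dots\times A_d$ of intervals of the $\mathcal X_i$. Boxes include conjunctions of items $x_i=a$ and of numerical ranges. An AC procedure with *budget* $s$ works as follows.

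**Step 1. Rule generation.** Select boxes by any method. Give each selected box the majority label of all sample points in it, breaking ties arbitrarily.

**Step 2. Decision list.** Keep at most $s$ of these rules and order them by any method. The classifier $g_n^{AC}(x)$ returns the head of the first rule whose body contains $x$. If there is none, it abstains.

Support thresholds, confidence thresholds, pruning and optimization over orderings are all allowed. Abstention counts as an error, so our results also apply to a default rule that fires with vanishing probability. Section 5 treats an unrestricted default.

## 3 Preliminaries for Analysis

Write $L_n^{AC}=\mathbb P(g_n^{AC}(X)\ne Y\mid D_n)$, and let $L^*$ be the Bayes risk. A procedure is strongly consistent for a distribution if $L_n^{AC}\to L^*$ almost surely. We write $\log$ for the base 2 logarithm and $C$ for absolute constants.

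A rule $(A,b)$ is *admissible* for a distribution if
$$\mathbb P(X\in A,\,Y=b)\ \ge\ \mathbb P(X\in A,\,Y\ne b).$$
A list is admissible if all its rules are.

**Definition 3.1.** Let $s\ge1$ and $0<\gamma\le 1/2$. A function $f:\mathcal X\to\{0,1\}$ is *$(s,\gamma)$-attainable* if, for every finitely supported distribution with $Y=f(X)$, some admissible list of at most $s$ rules has error at most $1/2-\gamma$.

The list may depend on the distribution. Error $1/2$ is always achieved by the single rule with body $\mathcal X$, so the definition asks only for a uniform advantage over chance.

**Lemma 3.2.** *Fix a finitely supported distribution. If an AC procedure with budget $s$ has $\liminf_n\mathbb E L_n^{AC}\le\epsilon$, then some admissible list of at most $s$ rules has error at most $\epsilon$. The same holds if the procedure and the list both have a default.*

*Proof.* With probability tending to one, every subset of the support that has a strict majority label has the same strict majority in the sample. On that event the output is admissible. Admissible lists of at most $s$ rules have finitely many possible errors. If $e$ is the least of them, then $\mathbb E L_n^{AC}\ge e(1-o(1))$. □

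In particular, if a procedure with budget $s$ is consistent for all distributions with Bayes rule $f$, then $f$ is $(s,1/2)$-attainable.

**Trees.** A decision tree uses tests $x_i\le t$ or $x_i<t$. Its *rank* [Ehrenfeucht and Haussler, 1989] is defined recursively. A leaf has rank 0. A node whose children have ranks $r',r''$ has rank $\max(r',r'')$ if $r'\neq r''$, and $r'+1$ otherwise.

A tree of rank $r$ that uses $N$ distinct tests, none of them twice on a path, has at most
$$(N+1)^r \tag{1}$$
leaves. To see this, start at the root and always move to a child of largest rank. This path has at most $N$ internal nodes, and each subtree hanging from it has rank at most $r-1$. Induction gives at most $N(N+1)^{r-1}+1$ leaves.

**Covers.** A *grid* is a finite product $G=G_1\times\dots\times G_d$ with $G_i\subseteq\mathcal X_i$. Given weights $w_A\ge0$ on the boxes of $G$, put $w(x)=\sum_{A\ni x}w_A$. We call $w$ a *$b$-cover of $f$ with leak $\rho$ and weight at most $S$* if $\sum_Aw_A\le S$ and
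$$w(x)\ge1\ \text{ when } f(x)=b,\qquad w(x)\le\rho\ \text{ when } f(x)\ne b .$$
Intersecting all boxes with a sub-box $Q$ gives a $b$-cover on $Q$ with the same parameters.

## 4 Model 1: Lists without a default

Call $f$ *monotone* if it is nondecreasing in every coordinate.

**Theorem 4.1.** *Let $f:\mathcal X\to\{0,1\}$ be $(s,\gamma)$-attainable, and put $\Lambda=\gamma^{-1}\log(s/\gamma)$.*

*(a) There is a decision tree that equals $f$ at every point of $\mathcal X$, has rank at most $C\Lambda^3$, and has at most $2^{C\Lambda^4}$ leaves. If $\mathcal X=\{0,1\}^d$, it has at most $(d+1)^{C\Lambda^3}$ leaves.*

*(b) If $f$ is monotone, these three bounds improve to $C\Lambda^2$, $2^{C\Lambda^3}$ and $(d+1)^{C\Lambda^2}$.*

*Conversely, for each $M$ there is an AC procedure with budget $M$ that is strongly consistent for every distribution having a tree with $M$ leaves as a Bayes rule.*

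*Proof.* The argument has three parts and uses the master theorems of Section 6. By Theorem 6.1, on every grid $f$ has a 0-cover and a 1-cover with leak $1/8$ and weight at most $S$. Here $2\le S\le 2^{C\Lambda}$, and $S$ does not depend on the grid.

**Part 1: Few thresholds matter.**

A *cut* of a grid is a pair of consecutive values in one of the $G_i$. Call it *active* if there are grid points $x,y$ with $f(x)=0$ and $f(y)=1$ that take these two values in coordinate $i$ and agree elsewhere.

For an active cut, the boxes $A$ of the 0-cover that contain $x$ but not $y$ have total weight at least $7/8$. So do the boxes $A'$ of the 1-cover that contain $y$ but not $x$. For any such pair, the intervals $A_i$ and $A_i'$ end at the cut from opposite sides, while $A_k\cap A_k'\ne\emptyset$ for all $k\ne i$. Hence the pair $(A,A')$ determines the cut. The products of weights over all pairs sum to at most $S^2$. So every grid has at most $(8/7)^2S^2\le2S^2$ active cuts.

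Now call $t\le t'$ in $\mathcal X_i$ equivalent if, for every setting of the other coordinates, $f$ is constant as $x_i$ ranges over $[t,t']\cap\mathcal X_i$. This defines an equivalence relation whose classes are intervals.

Choose pairwise inequivalent values $t_1<\dots<t_{c_i}$ in each $\mathcal X_i$. For each consecutive pair, choose two points witnessing their inequivalence. A grid containing all these values and points has an active cut within each $[t_j,t_{j+1}]$. Therefore $\sum_i(c_i-1)\le2S^2$.

It follows that there are finitely many classes, separated by $N\le2S^2$ thresholds in total. The function $f$ is constant on each product of classes.

**Part 2: The tree.**

Take one representative of each class, and apply Theorem 6.2 to the resulting grid. It gives a tree of rank $r\le C\log^3S$, or $r\le C\log^2S$ if $f$ is monotone.

Replace each test by the corresponding threshold between classes. The tree now equals $f$ on all of $\mathcal X$. Removing repeated tests along paths does not increase the rank. So by (1) there are at most $(2S^2+1)^r$ leaves. For binary attributes we also have $N\le d$. This proves (a) and (b).

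**Part 3: The converse.**

Trees with at most $M$ leaves form a class of finite VC dimension. The risk of an empirical risk minimizer therefore converges almost surely to the least risk in the class [Devroye et al., 1996, Chapter 12], which here is $L^*$. The leaves of a minimizer are disjoint boxes covering $\mathcal X$, and each carries a majority label of the sample points in it. Listing them in any order is an AC procedure with budget $M$. □

**Corollary 4.2.** *Suppose a random tree with at most $s$ leaves outputs $f(x)$ with probability at least $1/2+\gamma$, for every $x\in\mathcal X$. Then (a) and (b) hold. In particular, for $\mathcal X=\{0,1\}^d$, $s\ge2$ and error $1/3$, the function $f$ has a deterministic tree with $(d+1)^{O(\log^3s)}$ leaves.*

*Proof.* For a finitely supported distribution, averaging gives one tree with error at most $1/2-\gamma$. Relabel its leaves by majority. The error does not increase, and the leaves form an admissible list. □

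The corollary applies to any forest whose vote has margin $\gamma$ everywhere, however many trees it contains.

**Corollary 4.3.** *Let $f$ be $(s,\gamma)$-attainable and let $0<\delta\le1/2$. For every finitely supported distribution with $Y=f(X)$, there is a set of at most $(s/\gamma)^{C\gamma^{-1}\log(1/\delta)}$ admissible rules that has error at most $\delta$ in every order.*

*Proof.* Put $t=\ln(8/\delta)$ and $\rho=\delta/(16t)$. On a grid containing the support, Theorem 6.1 gives covers $w^0,w^1$ with leak $\rho$. Let $S$ be its bound on their weight. Select each rule $(A,b)$ independently with probability $1-\exp(-tw^b_A)\le tw_A^b$.

Let $U$ be the mass of the points that lie in no selected rule with the correct head. Let $Z$ be the sum, over selected rules, of the mass in the body that disagrees with the head. Then $\mathbb EU\le e^{-t}$ and $\mathbb EZ\le t\rho$.

Delete the inadmissible rules. Each has less correct mass than incorrect mass, so $U$ grows by at most $Z$. In any order, the remaining rules have error at most $U+2Z$, and this has expectation at most $\delta/4$.

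The expected number of selected rules is at most $2tS$. By Markov's inequality, some outcome has error at most $\delta$ and at most $4tS$ rules. □

**Remark 4.4 (Sharpness).** The rank bound in (b) is optimal for fixed $\gamma$, and no polynomial bound on the number of leaves holds. The example is that of Jukna et al. [1999].

Let $f_0$ be a single variable, and let $f_h=(f_{h-1}\wedge f_{h-1})\vee(f_{h-1}\wedge f_{h-1})$ on disjoint sets of variables. By induction, $f_h$ has $2^{2^h-1}$ minterms and $2^{2^{h+1}-2}$ maxterms. These give pure boxes that cover the cube. So $f_h$ is $(s,1/2)$-attainable with $\log s=2^{h+1}$.

For the lower bound we use a standard composition argument [see Dahiya and Mahajan, 2023]. Let $D(F)$ be the least depth of a tree for $F$. Let $g$ be a function that stays nonconstant after any one variable is fixed. Then every tree for $F\circ g$ has rank at least $D(F)$ and at least $2^{D(F)}$ leaves.

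Indeed, suppose the root tests a variable in the $i$-th copy of $g$. Choose $c$ with $D(F|_{x_i=c})\ge D(F)-1$. In both subtrees the rest of that copy can be fixed so that $g=c$, and induction applies to both.

Take $g=f_1$ and $F=f_{h-1}$. A read-once AND–OR formula requires full depth, so $D(F)=4^{h-1}=(\log s)^2/16$.

For general $f$, the best exponent in the rank bound thus lies between 2 and 3, and we do not determine it. With $g=x\oplus x'$, the same argument shows that Corollary 4.2 implies the bound $D(F)=O(R(F)^3)$ of Nisan [1991], where $R$ is bounded-error randomized depth. Any exponent below 3 in (a) would lower the exponent in that bound too.

**Remark 4.5 (Scope).** Theorem 4.1 makes no claim about a single fixed distribution. It also needs $f$ to be attainable on a full product space. On the points of $\{0,1\}^d$ with at most $d/3$ or at least $2d/3$ ones, a random coordinate predicts the majority with probability at least $2/3$. Yet every tree that is correct on those points has rank of order $d$.

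## 5 Model 2: Lists with a default

We now change Step 2 so that all uncovered points receive one class, chosen freely. Any union of $s$ boxes is then represented exactly by $s$ pure rules and a default, and Theorem 4.1 fails as stated. The function in Proposition 5.2 is an example.

The benefit of the default disappears if one attribute can swap the labels. Define $f^\oplus(x,z)=f(x)\oplus z$ on $\mathcal X\times\{0,1\}$. If $f$ is a decision list or a tree, then $f^\oplus$ is one of twice the size.

**Theorem 5.1.** *Suppose that for every finitely supported distribution labeled by $f^\oplus$, some admissible list of at most $s$ rules and a default has error at most $1/4-\gamma/2$. Then $f$ is $(s,\gamma)$-attainable, so (a) and (b) of Theorem 4.1 hold.*

*Proof.* Given a distribution $\mu$ on $\mathcal X$, let $z$ be an independent fair bit and take the promised list. Replace each rule $(A\times\{z\},b)$ by $(A,b\oplus z)$, which is admissible for $\mu$. Delete the default and all rules with body $A\times\{0,1\}$.

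Fix $x$. Consider the first original rule that meets $\{x\}\times\{0,1\}$, or the default if there is none. If it captures both points, it misclassifies one of them. Otherwise it classifies one point $(x,z)$, and its image classifies $x$ in the new list. These two predictions are both right or both wrong.

So whenever the new list errs at $x$, the original errs at $(x,0)$ or $(x,1)$. The error at most doubles. □

**Proposition 5.2.** *Let $f=\bigvee_{i=1}^m(x_i\wedge x_i')$. Then $f^\oplus$ is a decision list of $2m+2$ rules with at most three conditions each. Yet there is a distribution labeled by $f^\oplus$ under which every admissible list with a default and error at most $1/16$ has at least $2^{2m/3-1}$ rules.*

*Proof.* For the short list, take each of the $m$ terms with each value of $z$, followed by the two rules that test only $z$.

Let $\mu_0$ set each pair $(x_i,x_i')$ independently to $(0,1)$ or $(1,0)$, with equal probability. Let $\mu_1$ be the law obtained by then resetting one uniformly chosen pair to $(1,1)$. Put $\mu=\frac14\mu_0+\frac34\mu_1$, and let $z$ be an independent fair bit.

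The previous proof gives an admissible list for $f$ under $\mu$, without default, with error at most $1/8$. Its bodies with head 0 cover at least half of $\mu_0$, and each satisfies $\mu_1(A)\le\mu_0(A)/3$.

Suppose such a body has $\mu_0(A)>0$ and requires a zero in exactly $j$ pairs. The construction of $\mu_1$ gives $\mu_1(A)\ge(1-j/m)\mu_0(A)$, so $j\ge2m/3$. Hence $\mu_0(A)\le2^{-j}\le2^{-2m/3}$, and the bound follows. □

## 6 Master Theorems

The first theorem removes the distributions and the ordering from the problem. The second, which is the main technical step, builds the tree.

**Theorem 6.1.** *Let $f$ be $(s,\gamma)$-attainable, and let $0<\rho<1$. On every grid and for each $b\in\{0,1\}$, $f$ has a $b$-cover with leak $\rho$ and weight at most $(3s/\gamma^2)^{\lceil\gamma^{-1}\ln(1/\rho)\rceil}$.*

*Proof.* The claim is trivial if $f$ is constant on the grid. Otherwise let $\mu$ and $\mu'$ be any distributions on the grid points with $f=b$ and $f\ne b$, respectively. Apply attainability to the mixture
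$$\tfrac{1-\gamma}2\,\mu+\tfrac{1+\gamma}2\,\mu' .$$
Let $V$ be the union of the bodies with head $b$. Every point of class $b$ outside $V$ is an error, so $\frac{1-\gamma}2(1-\mu(V))\le\frac12-\gamma$. This gives $\mu(V)\ge\gamma$.

Some body $A$ with head $b$ therefore has $\mu(A)\ge\gamma/s$. By admissibility, $\mu'(A)\le\theta\mu(A)$, where $\theta=\frac{1-\gamma}{1+\gamma}\ge\frac13$. Hence
$$(1-\gamma)\mu(A)-\mu'(A)\ \ge\ \gamma\theta\,\mu(A)\ \ge\ \frac{\gamma^2}{3s}.$$

By the minimax theorem for finite games, there is a distribution $\pi$ on boxes such that
$$(1-\gamma)\pi(x)-\pi(y)\ge\frac{\gamma^2}{3s}\qquad\text{whenever } f(x)=b\ne f(y).$$
Here $\pi(x)$ is the probability that the box contains $x$. Dividing $\pi$ by $\min_{f(x)=b}\pi(x)$ gives a $b$-cover $w$ with leak $1-\gamma$ and weight at most $3s/\gamma^2$.

Finally, take all intersections of $k$ boxes, weighted by the products of their weights. This replaces $w(x)$ by $w(x)^k$ and raises the weight bound to the power $k$. Choose $k=\lceil\gamma^{-1}\ln(1/\rho)\rceil$. □

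**Theorem 6.2.** *Suppose $f$ has a 0-cover and a 1-cover on a grid $G$, each with leak $1/8$ and weight at most $S$, where $S\ge2$. Then $f$ is computed on $G$ by a tree of rank at most $C\log^3S$. If $f$ is monotone, rank $C\log^2S$ suffices.*

The boxes of a cover need not be pure, so we first find pure regions with few conditions. For a box $Q$, we ignore the coordinates in which $Q$ has only one value. A *face of codimension $k$* is obtained by fixing $k$ of the remaining coordinates at endpoints of their intervals. A *corner* fixes all of them. Put $\ell=\lceil\log(8S)\rceil$.

**Lemma 6.3.** *Under the hypothesis of Theorem 6.2, every nonempty box $Q\subseteq G$ has a face of codimension at most $W=\lceil3\ell\ln(2S)\rceil$ on which $f$ is constant. If $f$ is monotone, one can take $W=2\ell$.*

*Proof.* Restrict both covers to $Q$, and assume $f$ is not constant on $Q$.

**Part 1: A corner, and weights on the coordinates.**

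For a box $A\subseteq Q$, let $I(A)=\{i:A_i\ne Q_i\}$. An interval $A_i\ne Q_i$ misses an endpoint of $Q_i$. So $A$ contains a uniformly random corner with probability at most $2^{-|I(A)|}$.

There is therefore a corner $x$ such that the boxes with $A\ni x$ and $|I(A)|>\ell$ have weight at most $2S2^{-\ell}\le1/4$, in the two covers together. Let $b=f(x)$. In the $b$-cover, the boxes with $A\ni x$ and $|I(A)|\le\ell$ have weight at least $3/4$. Normalize their weights to a probability distribution $\nu$, and define
$$u_i=\nu\{A:i\in I(A)\},\qquad u(B)=\sum_{i\in B}u_i .$$
Then $\sum_iu_i\le\ell$.

For $y\in Q$, let $B(y)=\{i:y_i\ne x_i\}$. If $f(y)\ne b$, then $\nu\{A\ni y\}\le\frac18\cdot\frac43=\frac16$. A box that contains $x$ but not $y$ has $I(A)\cap B(y)\ne\emptyset$. Thus
$$u(B(y))\ge5/6\qquad\text{whenever } f(y)\ne b. \tag{2}$$

**Part 2: Rounding with the opposite cover.**

Reverse coordinates as needed so that $x$ is the least corner. For $i\in B(y)$, let $y^{(i)}$ be $y$ with coordinate $i$ lowered by one grid step. Call $y$ *minimal* if $f(y)\ne b$ and $f(y^{(i)})=b$ for all $i\in B(y)$.

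Let $w'$ be the $(1-b)$-cover, and put $J(A)=\{i:x_i\notin A_i\}$. Call $A$ *heavy* if $u(J(A))\ge1/3$. We claim that
$$\text{the heavy boxes containing a minimal point have $w'$-weight at least }3/4. \tag{3}$$

Let $y$ be minimal and write $B=B(y)$. If $A\ni y$ and $i\in B\setminus J(A)$, then the interval $A_i$ contains both $x_i$ and $y_i$, so $A\ni y^{(i)}$. Consequently,
$$\sum_{A\ni y}w'_A\,u(B\setminus J(A))\ \le\ \sum_{i\in B}u_i\,w'(y^{(i)})\ \le\ u(B)/8 .$$
So the boxes $A\ni y$ with $u(B\setminus J(A))>u(B)/2$ have weight at most $1/4$. The other boxes containing $y$ have weight at least $3/4$. By (2) they satisfy $u(J(A))\ge u(B)/2\ge5/12$. This proves (3).

Draw $W$ coordinates independently, with probabilities proportional to the $u_i$, and let $H$ be the set drawn. A heavy box has $J(A)\cap H=\emptyset$ with probability at most $e^{-W/(3\ell)}\le1/(2S)$. We can therefore fix $H$ so that the heavy boxes with $J(A)\cap H=\emptyset$ have $w'$-weight at most $1/2$.

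Consider the face $F=\{y\in Q:y_i=x_i\text{ for all }i\in H\}$. It is closed under lowering coordinates. So if it contains a point with $f\ne b$, it contains a minimal point $y$. Every box containing that $y$ has $J(A)\cap H=\emptyset$, which contradicts (3). Hence $f=b$ on $F$.

**Part 3: The monotone case.**

Here we keep the original orientation. For a corner $x$, let $T(x)$ be the set of coordinates at their upper endpoint. Let $J^-(A)$ and $J^+(A)$ be the sets of coordinates in which $A$ misses the lower and the upper endpoint, respectively. For a uniformly random corner $x$, consider the sum of

- the 1-cover weight of the boxes with $|J^-(A)|>\ell$ and $J^-(A)\subseteq T(x)$, and
- the 0-cover weight of the boxes with $|J^+(A)|>\ell$ and $J^+(A)\cap T(x)=\emptyset$.

Its expectation is at most $2S2^{-\ell}\le1/4$. Fix a corner $x$ at which it is at most $1/4$. By symmetry, assume $f(x)=1$.

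Among corners with value 1 and $T(y)\subseteq T(x)$, choose $y$ with $T=T(y)$ minimal under inclusion. Since $f$ is monotone and not constant, $T\neq\emptyset$. Moving any coordinate $i\in T$ to its lower endpoint gives a point of value 0. That point lies in every box $A\ni y$ with $i\notin J^-(A)$. So the 1-cover $w$ satisfies
$$\sum_{A\ni y}w_A\,|T\setminus J^-(A)|\le|T|/8 .$$
Hence the boxes $A\ni y$ with $|J^-(A)|\ge|T|/2$ have weight at least $3/4$. All of them have $J^-(A)\subseteq T\subseteq T(x)$, so one of them has $|J^-(A)|\le\ell$. Thus $|T|\le2\ell$. By monotonicity, $f=1$ on the face that fixes the coordinates in $T$ at their upper endpoints. □

*Proof of Theorem 6.2.* Let $r(Q)$ be the least rank of a tree that computes $f$ on the box $Q$. It does not increase on passing to a sub-box. Put $r=r(G)$ and assume $r\ge2$.

**Part 1: A random descent.**

Call $Q$ *critical* if all its nonempty proper sub-boxes have smaller rank. Every box contains a critical box of the same rank.

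Split a critical box of rank $k\ge1$ into two nonempty parts by a threshold. Both parts have rank at most $k-1$. If either had rank below $k-1$, joining their trees would give a tree of rank at most $k-1$. So both have rank exactly $k-1$. In particular, every face of codimension one of a critical box has rank $k-1$.

Let $Q_0$ be a critical box of rank $r$, and put $m=r-1$. For $j=0,\dots,m-1$, given a critical box $Q_j$ of rank $r-j$, do the following.

1. By Lemma 6.3, choose a face $F_j=\{z\in Q_j:z_i=a_{j,i}\text{ for }i\in H_j\}$ with $|H_j|\le W$ on which $f$ has a constant value $b_j$. The set $H_j$ is nonempty because $f$ is not constant on $Q_j$.
2. Draw $i$ uniformly from $H_j$.
3. Let $Q_{j+1}$ be a critical box of rank $r-j-1$ inside $\{z\in Q_j:z_i=a_{j,i}\}$.

The choices in items 1 and 3 are made deterministically.

In every run, some value is taken by at least half of the $b_j$. So there is a fixed $b$ for which the event
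$$E=\{b_j=b\text{ for at least }m/2\text{ indices }j\}$$
has probability at least $1/2$. The last box $Q_m$ has rank 1, so it contains a point $x$ with $f(x)=1-b$. Let $w$ be the $(1-b)$-cover.

Say that a box $A$ *blocks* step $j$ if $a_{j,i}\notin A_i$ for some $i\in H_j$. Let $Z$ be the total $w$-weight of the boxes that contain $x$ and block at least $m/4$ steps. We bound $\mathbb EZ$ from both sides.

**Part 2: Lower bound.**

Let $y^j$ be obtained from $x$ by resetting each coordinate $i\in H_j$ to $a_{j,i}$. Since $x\in Q_j$, we have $y^j\in F_j$, and so $f(y^j)=b_j$. A box that contains $x$ and does not block step $j$ also contains $y^j$. With $K=\{j:b_j=b\}$, it follows that
$$\sum_{A\ni x}w_A\,\bigl|\{j\in K:A\text{ does not block }j\}\bigr|\ \le\ \sum_{j\in K}w(y^j)\ \le\ |K|/8 .$$

On $E$ we have $|K|\ge m/2>0$. The boxes containing $x$ that block fewer than half of the steps in $K$ then have weight at most $1/4$. Since $w(x)\ge1$, we get $Z\ge3/4$ on $E$. Thus $\mathbb EZ\ge3/8$.

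**Part 3: Upper bound.**

Fix a box $A$. Whether it blocks step $j$ is determined before the draw at that step. If it does, then with conditional probability at least $1/W$ the coordinate drawn has $a_{j,i}\notin A_i$. In that case $A\cap Q_{j+1}=\emptyset$, and so $x\notin A$.

To be counted in $Z$, the box must avoid this outcome at each of the first $\lceil m/4\rceil$ steps that it blocks. This has probability at most $(1-1/W)^{m/4}$. Summing over boxes gives $\mathbb EZ\le Se^{-m/(4W)}$.

Together the two bounds give
$$r\le1+4W\ln(8S/3).$$
Substituting the two values of $W$ from Lemma 6.3 completes the proof. □

## 7 Related work

CBA [Liu et al., 1998] and ORC [Bertsimas et al., 2012] are examples of procedures that mine rules and then order them. The manuscript [Anonymous] initiated the study of their consistency, and observed that the ordering does not affect consistency in its grid model. Corollary 4.3 is a quantitative counterpart for arbitrary boxes. Xu et al. [2026] give oracle inequalities for empirically optimal trees, the procedure used in the converse of Theorem 4.1. Bressan et al. [2024] study which concepts can be approximated by shallow trees under all distributions.

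The closest technical work is in query complexity, for binary attributes. Ehrenfeucht and Haussler [1989] convert a cover of the cube by pure boxes into a tree of quasi-polynomial size, and Jukna et al. [1999] show that polynomial size is impossible. Chattopadhyay et al. [2023] derandomize tree size by using sensitive blocks to obtain a pure cover and then applying that conversion. Theirs is the best general bound known to us. Chattopadhyay et al. [2025] relate tree size to further size measures for monotone functions.

Theorem 4.1 starts from a weaker hypothesis than a randomized tree and lowers the exponent from 4 to 3. It also holds for real attributes, with no dependence on $d$. Table 1 compares the bounds.

| Source | Hypothesis on $f:\{0,1\}^d\to\{0,1\}$ | Logarithm of the number of leaves |
|---|---|---|
| Ehrenfeucht and Haussler [1989] | $s$ pure boxes cover the cube | $O(\log^2s\,\log d)$ |
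| Chattopadhyay et al. [2023] | Randomized tree with $s$ leaves and error $1/3$ | $O(\log^4s\,\log^3d)$ |
| Theorem 4.1(a) | $(s,1/6)$-attainable | $O(\log^3s\,\log d)$ |
| Theorem 4.1(b) | $(s,1/6)$-attainable and monotone | $O(\log^2s\,\log d)$ |

Table 1: Conversions to an exact decision tree, for $s,d\ge2$. Each of the first two hypotheses implies the third.

Several ingredients are borrowed.

- Theorem 6.1 reduces whole-body voting to the corruption condition of Yao [1983]. The duality and amplification that follow are as in Göös and Watson [2016].
- Lemma 6.3 adapts the minimal sensitive blocks of Nisan [1991], which Chattopadhyay et al. [2023] brought to bear on size. The weights $u_i$ are a fractional certificate in the sense of Aaronson [2008].
- The descent through critical boxes is related to the Prover–Delayer game of Pudlák and Impagliazzo [2000] and to the adaptive restrictions of Chattopadhyay et al. [2025].

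The improvement comes from running the descent with pure faces on one side and an impure, fractional cover on the other. The cost of purifying is then paid only once.

## 8 Conclusion

For interval rules on a product space, without a default, the Bayes rules that short associative classifiers can reach under every distribution are the small decision trees, up to a quasi-polynomial change of size. A uniform advantage over chance already forces this structure. The rank bound is optimal for monotone functions. For general functions, the best exponent lies between 2 and 3 and is left open here.

## References

Scott Aaronson. Quantum certificate complexity. *Journal of Computer and System Sciences*, 74(3), 2008.

Anonymous. Consistency of associative classification based on decision lists. Manuscript.

Dimitris Bertsimas, Allison Chang, and Cynthia Rudin. ORC: Ordered rules for classification, a discrete optimization approach to associative classification. 2012.

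Marco Bressan, Nicolò Cesa-Bianchi, Emmanuel Esposito, Yishay Mansour, Shay Moran, and Maximilian Thiessen. A theory of interpretable approximations. In *COLT*, 2024.

Arkadev Chattopadhyay, Yogesh Dahiya, Nikhil S. Mande, Jaikumar Radhakrishnan, and Swagato Sanyal. Randomized versus deterministic decision tree size. In *STOC*, 2023.

Arkadev Chattopadhyay, Yogesh Dahiya, and Shachar Lovett. Exact versus approximate representations of Boolean functions in the De Morgan basis. arXiv:2507.13963, 2025.

Yogesh Dahiya and Meena Mahajan. On (simple) decision tree rank. *Theoretical Computer Science*, 2023.

Luc Devroye, László Györfi, and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

Andrzej Ehrenfeucht and David Haussler. Learning decision trees from random examples. *Information and Computation*, 82(3), 1989.

Mika Göös and Thomas Watson. Communication complexity of set-disjointness for all probabilities. *Theory of Computing*, 12, 2016.

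Stasys Jukna, Alexander Razborov, Petr Savický, and Ingo Wegener. On P versus NP ∩ co-NP for decision trees and read-once branching programs. *Computational Complexity*, 8(4), 1999.

Bing Liu, Wynne Hsu, and Yiming Ma. Integrating classification and association rule mining. In *KDD*, 1998.

Noam Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 20(6), 1991.

Pavel Pudlák and Russell Impagliazzo. A lower bound for DLL algorithms for k-SAT. In *SODA*, 2000.

Ronald L. Rivest. Learning decision lists. *Machine Learning*, 2(3), 1987.

Zineng Xu, Subhro Ghosh, and Yan Shuo Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

Andrew C. Yao. Lower bounds by probabilistic arguments. In *FOCS*, 1983.
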